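# Communication-Efficient Estimation with Folded Concave Penalties: An Optimal Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms based on gradient-enhanced losses, such as CEASE, converge linearly to the pooled estimator when the penalty is convex and the local Hessians differ by a small amount $\delta$. This paper determines what survives without convexity. We consider all bounded penalties whose thresholding rule is discontinuous, including the $\ell_0$ penalty and sufficiently concave SCAD and MCP. In dimension $p$ and at penalty level $\lambda$, CEASE reduces the objective gap to $O(\delta\lambda^2p)$. We prove that no protocol using at most $cp^2$ bits improves on this order, whatever its number of rounds and its computing power. Its output also stays at distance of order $\lambda\sqrt p$ from every global minimizer, however small $\delta$ is. The lower bound holds for Gaussian linear regression with $N$ i.i.d. samples, with $\sqrt{p/N}$ in place of $\delta$, even when the data distribution is known. For SCAD and MCP, linear convergence gives way to this floor exactly when the concavity of the penalty reaches the curvature of the loss.

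## 1 Introduction

When a dataset is split among machines, a standard goal is to reproduce the estimator that the pooled data would give. Sending a few vectors of length $p$ is usually affordable, while sending $p\times p$ matrices is not.

Multi-round methods meet this goal by exploiting the similarity of the local losses (Shamir et al., 2014; Jordan et al., 2019). Fan, Guo and Wang (2019) give a general theory for their CEASE algorithms. If the loss has curvature $\rho$ and the local Hessians agree up to $\delta\ll\rho$, each iteration shrinks the distance to the pooled estimator by a factor $O(\delta/\rho)$. The penalty may be nonsmooth. Their problem setup lists SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) among the usual penalties, but their theory assumes convexity, and nonconvex problems are left as a future direction.

It is not evident that convexity should matter for communication. The penalty is known to every machine, and the analysis of CEASE already grants exact solutions of the local problems. The NP-hardness of concave penalization (Chen et al., 2017) therefore does not settle the question.

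Known communication lower bounds do not settle it either. Those of Arjevani and Shamir (2015) either restrict the local operations, or allow one round and require $\delta\geq3\rho$. The quadratic bounds of Dagan et al. (2019) are for one-way protocols. Braverman et al. (2016) allow interaction, but their bound for sparse regression is at most linear in $p$ per machine. Quadratic interactive bounds are known for exact problems such as general linear systems (Vempala et al., 2020), and exponential bounds for arbitrary nonconvex local losses (Alistarh and Korhonen, 2020). Our local losses are well-conditioned, nearly identical quadratics, and we ask only for a constant-factor improvement over CEASE.

In this paper, we show that CEASE converges linearly down to an error floor, and that going below this floor costs $\Omega(p^2)$ bits. The result applies whenever the penalty violates the continuity requirement of Fan and Li (2001). It holds for two or more machines, any number of rounds, and i.i.d. Gaussian data with arbitrarily large local samples. On the hard instances, one CEASE iteration from zero is optimal in order among all protocols with subquadratic communication.

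The proof places the near-minimizers of the penalized population risk close to an error-correcting code. Sampling noise ranks the codewords, much as in the random energy model of Derrida (1981). A nearly optimal codeword must be unusually good for both halves of the data, and we show that such a codeword is expensive to find. This last step follows the strategy of Göös et al. (2025), which builds on Göös et al. (2020) and Yang and Zhang (2024): keep the inputs pseudorandom outside a small exposed set, and examine the first time a solution is exposed. Their inputs are long random tables, exposed coordinate by coordinate. Ours are Gaussian matrices, every candidate depends on all entries, and exposure is defined by subspaces that only one party knows. Robustly independent sequences of vectors play a related role in Marsden et al. (2022).

Section 2 describes the problem and the algorithm. Sections 3 and 4 give the deterministic and statistical results. Section 5 discusses what remains open. Proofs are in the appendices.

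We write $[d]=\{1,\dots,d\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_V$ for the orthogonal projection onto $V$. A GOE matrix is $(Y+Y^\top)/2$, where $Y$ is square with i.i.d. $N(0,1)$ entries. Unless stated otherwise, positive constants $c,C,C_1,\dots$ depend only on the penalty shape $P$ and the curvature $\rho$ introduced below.

## 2 The CEASE algorithm with nonconvex penalties

### 2.1 Problem setup

Machine $k\in[m]$ holds a twice continuously differentiable loss $f_k$. The objective is
$$
L=f+g,\qquad f=\frac1m\sum_{k=1}^mf_k,\qquad g(\theta)=\lambda^2\sum_{j=1}^pP(\theta_j/\lambda),
$$
where $\lambda>0$ and $P:\mathbb R\to[0,\bar P]$ is lower semicontinuous. Write $L^*=\min L$ and
$$
\mathcal S(\varepsilon)=\{\theta:L(\theta)\le L^*+\varepsilon\}.
$$

**Definition 2.1.** In a *$B$-bit protocol*, the machines write at most $B$ bits in total on a shared board. The board and the public randomness determine who writes next. Each bit is a measurable function of the writer's data, the board and any randomness. Machine 1 then computes an output $\tilde\theta$ in the same manner.

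This model can simulate a central processor whose broadcasts are free. Our lower bounds use the following condition on $(P,\rho)$, where $\rho>0$.

**Assumption 2.1 (Discontinuous thresholding).** For some $z\in\mathbb R$, the function $t\mapsto\rho(t-z)^2/2+P(t)$ has more than one global minimizer.

The assumption holds exactly when $\rho t^2/2+P(t)$ is not strictly convex. In that case the convex envelope has an affine piece, and we take $\rho z$ to be its slope. The $\ell_0$ penalty satisfies it for every $\rho$. For SCAD and MCP, let $\omega$ be the concavity, that is, the least number for which $P(t)+\omega t^2/2$ is convex. These penalties satisfy it if and only if $\omega\geq\rho$.

### 2.2 The algorithm

We use Algorithm 3 of Fan, Guo and Wang (2019), allowing an error $\zeta$ for rounding.

> **Algorithm 1 (CEASE).** Input: $\theta_0$ and $\alpha\geq0$. For $t=0,1,\dots$:
>
> - Machine 1 collects gradients and forms $v_t$ with $\|v_t-\nabla f_1(\theta_t)+\nabla f(\theta_t)\|\le\zeta$.
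> - It computes and broadcasts a global minimizer $\theta_{t+1}$ of
> $$f_1(\theta)+g(\theta)-\langle v_t,\theta\rangle+\tfrac\alpha2\|\theta-\theta_t\|^2.$$

## 3 Deterministic analysis

### 3.1 Contraction to an error floor

**Assumption 3.1 (Strong convexity and homogeneity).** The function $f$ is $\rho$-strongly convex, and $\|\nabla^2f_k-\nabla^2f\|\le\delta$ on $\mathbb R^p$ for all $k$.

**Theorem 3.1.** *Let Assumption 3.1 hold with $0<\delta\le\rho/16$, and take $\alpha=\delta$. Then*
$$
L(\theta_t)-L^*\le\Big(\frac{6\delta}\rho\Big)^t\,[L(\theta_0)-L^*]+\frac{32\bar P}{\rho}\,\delta\lambda^2p+\frac{\zeta^2}{2\delta}.
$$

Since $\nabla f_1-\nabla f$ is $\delta$-Lipschitz, it suffices to round broadcast coordinates to precision $\lambda$ and gradient coordinates to precision $\delta\lambda$. This gives $\zeta\le2\delta\lambda\sqrt p$, and the floor remains $O(\delta\lambda^2p)$.

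### 3.2 Optimality of the floor

**Theorem 3.2.** *Let Assumption 2.1 hold. There are constants $c,C$ such that the following is true for $m\ge2$, $p\geq C$, $0<\delta\le c$ and $\lambda>0$. For every $cp^2$-bit protocol, there are quadratic losses with $\max_k\|\nabla^2f_k-\rho I\|\le\delta/2$ for which, with probability at least $0.9$,*
$$
\operatorname{dist}\big(\tilde\theta,\ \mathcal S(c\delta\lambda^2p)\big)>c\lambda\sqrt p .
$$

In particular, the objective gap exceeds $c\delta\lambda^2p$. These losses satisfy Assumption 3.1 with $\rho/2$ in place of $\rho$, so Theorems 3.1 and 3.2 match up to constants.

The distance bound does not improve as $\delta\to0$. Even the unpenalized minimizer of $f$ is within $O(\lambda\sqrt p)$ of every minimizer of $L$; see (A.1). Thus, in the metric in which convex CEASE contracts, no subquadratic protocol improves in order on ignoring the penalty.

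The condition on the penalty is sharp for SCAD and MCP. If $\omega<\rho$, move the term $\omega\|\theta\|^2/2$ from each $f_k$ to $g$. For small $\delta$, Theorem 3.2 of Fan, Guo and Wang (2019) then shows that Algorithm 1 with $\alpha=\zeta=0$ converges to the exact minimizer, with contraction factor $O(\delta/(\rho-\omega))$. If $\omega\ge\rho$, our lower bound applies.

The order $p^2$ is also sharp for fixed $m$. By a volume argument, $p^2\log_2(3/\varepsilon)$ bits describe each Hessian in Theorem 3.2 to operator-norm accuracy $\varepsilon\delta$, where $0<\varepsilon<1$. Replacing $f_1$ in Algorithm 1 by a quadratic with the averaged Hessian lowers the floor by the factor $\varepsilon$.

## 4 Statistical analysis

### 4.1 Linear regression with random samples

The obstruction does not need an adversarial partition. Let each machine hold $n=N/m$ i.i.d. samples from
$$
x_i\sim N(0,\Sigma),\qquad y_i\mid x_i\sim N(x_i^\top\theta^*,\sigma^2),
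$$
and let $f_k$ be the average of $(y_i-x_i^\top\theta)^2/2$ over its samples.

**Theorem 4.1.** *Let Assumption 2.1 hold. There are constants $c,C_1,C_2$ with the following property. Suppose that $m\ge2$, $p\ge C_2$, $N\ge C_2p$ and $0\le\sigma\le c\lambda\sqrt p$. Then there exist $\Sigma$ and $\theta^*$ with*
$$
\|\Sigma-\rho I\|\le C_1\sqrt{p/N}\le\rho/2,\qquad\|\theta^*\|\le C_1\lambda\sqrt p,
$$
*such that every $cp^2$-bit protocol satisfies, with probability at least $0.99$,*
$$
\operatorname{dist}\Big(\tilde\theta,\ \mathcal S\big(c\lambda^2p\sqrt{p/N}\big)\Big)>c\lambda\sqrt p. \tag{4.1}
$$
*The protocol may depend on $\Sigma$, $\theta^*$ and $\sigma$.*

Taking $\lambda$ to be a large multiple of $\sigma/\sqrt p$ gives $\|\theta^*\|=O(\sigma)$ and allows arbitrarily large $N$. The choice $\lambda=\sigma\sqrt{(\log p)/N}$ is covered when $C_2p\le N\le c^2p\log p$.

The corresponding upper bound follows from Theorem 3.1 and Lemma B.1(a).

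**Corollary 4.1.** *Suppose that $\|\Sigma-\rho I\|\le\rho/2$ and $n\geq Cp$. Run Algorithm 1 with $\alpha=\delta=20\rho\sqrt{p/n}$ and the rounding above. With probability at least $1-4e^{-p/2}$,*
$$
L(\theta_t)-L^*\le\big(C'\sqrt{p/n}\big)^t[L(\theta_0)-L^*]+C'\lambda^2p\sqrt{p/n}.
$$
*If $\Sigma$ is known and $\theta^\top\Sigma\theta/2$ is used in place of $f_1$, then $n$ may be replaced by $N$ throughout.*

Hence the optimal floor has order $\lambda^2p\sqrt{p/N}$ for every $m$ when $\Sigma$ is known. CEASE attains it without knowing $\Sigma$ when $m$ is bounded. On the instances of Theorem 4.1, we have $L(0)-L^*=O(\lambda^2p)$ with high probability, so a single iteration from zero reaches the floor.

Standardizing the covariates does not remove the difficulty.

**Corollary 4.2.** *Let $P$ be the $\ell_0$ penalty, or SCAD or MCP with any fixed shape parameter. After adjusting the constants, (4.1) also holds in dimension $2p$ for some Gaussian linear model whose covariance matrix has unit diagonal and eigenvalues in $[c,C]$.*

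### 4.2 Guidance on practice

To reproduce the pooled estimator without further assumptions, one should keep the concavity below the smallest eigenvalue of the design. Otherwise, the usual argument that the optimization error eventually becomes negligible can fail. In Theorem 4.1, every global minimizer $\hat\theta$ lies within $O(\lambda\sqrt p)$ of $\theta^*$ with high probability, and therefore $\|\tilde\theta-\hat\theta\|\geq c\|\hat\theta-\theta^*\|$.

This does not say that $\tilde\theta$ is a worse estimator of $\theta^*$. It is also consistent with oracle results under minimum signal conditions (Fan et al., 2014), because our hard coefficients sit near the jump of the thresholding rule.

## 5 Discussions

For penalties with discontinuous thresholding, the gradient-enhanced loss attains the best worst-case order available with subquadratic communication, and exact convergence is out of reach.

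Three questions remain. When $\Sigma$ is unknown and $m$ grows, our statistical bounds differ by a factor $\sqrt m$. Our hard parameter is dense, and we have not determined how the floor depends on sparsity. Finally, the constants are very small, so the results describe scaling rather than performance in a given moderate dimension.

# Appendices

Appendix A proves the results of Sections 3 and 4. Appendix B collects the Gaussian tools.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $\hat\theta$ minimize $L$, let $\theta^\circ$ minimize $f$, and put $G=\bar P\lambda^2p$ and $\Delta_t=L(\theta_t)-L^*$. Since $0\le g\le G$,
$$
\tfrac\rho2\|\theta-\theta^\circ\|^2\le f(\theta)-f(\theta^\circ)\le L(\theta)-L^*+G. \tag{A.1}
$$
Hence $\|\theta_t-\hat\theta\|^2\le4(\Delta_t+2G)/\rho$.

The Hessian of $f_1-f+\delta\|\cdot\|^2/2$ lies between $0$ and $2\delta I$. Its Bregman divergence $D_t$ from $\theta_t$ thus satisfies $0\le D_t(\theta)\le\delta\|\theta-\theta_t\|^2$. Up to a constant, the local objective equals $L+D_t$ plus a linear function with gradient of norm at most $\zeta$. Comparing $\theta_{t+1}$ with $\hat\theta$ gives
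$$
\Delta_{t+1}\le\delta\|\theta_t-\hat\theta\|^2+\zeta\|\theta_{t+1}-\hat\theta\|
\le\frac{4\delta}\rho(\Delta_t+\Delta_{t+1}+4G)+\frac{\zeta^2}{4\delta}.
$$
Therefore $\Delta_{t+1}\le\frac{16\delta}{3\rho}(\Delta_t+4G)+\frac{\zeta^2}{3\delta}$. The leading factor is at most $1/3$, and summing the recursion proves the claim. ∎

### A.2 Proof of Theorem 3.2

We use Theorem 4.1, which is proved independently below. Apply it with two machines, $\sigma=0$, and $N$ the least even integer exceeding $C'p/\delta^2$. Let $f^{(1)},f^{(2)}$ be the two sample losses, and let $F$ be the known population loss.

Split the $m$ machines into groups of sizes $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. Give every machine in group $i$ the loss
$$
F+\frac m{2m_i}\big(f^{(i)}-F\big).
$$
These losses average to $(f^{(1)}+f^{(2)})/2$, and two parties can simulate any protocol for them. Since $m/(2m_i)\le3/2$, Lemma B.1(a) shows that, for large $C'$, all Hessians are within $\delta/2$ of $\rho I$ with probability at least $0.99$. Conditionally on this event, (4.1) has probability at least $0.98$. Some realization in the event therefore has the required property, because $\sqrt{p/N}\asymp\delta$. ∎

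### A.3 Proof of Theorem 4.1

We first prove four lemmas. The first is a general bound for finding an element that is good for two parties.

Let the parties hold independent inputs $X_1,X_2$, and let $\mathcal U$ be a finite set. Suppose that $X_i$ determines a *good set* $G_i\subseteq\mathcal U$. Suppose that it also determines an *exposed set* $E_i(U)\subseteq\mathcal U$ for each finite sequence $U$ in $\mathcal U$, with $E_i(\emptyset)=\emptyset$. Call $(x_1,\dots,x_j)$ *$i$-fresh* if
$$
x_l\in G_i\setminus E_i(x_1,\dots,x_{l-1})\qquad\text{for all }l\le j.
$$

**Lemma A.1.** *Let $q\in(0,1)$ and let $K\geq1$ be an integer. Suppose that, for $i=1,2$, every fixed sequence $U$ of length $j\le K$ satisfies $|E_i(U)|\le M$ and $\mathbb P(U\text{ is }i\text{-fresh})\le q^j$. Then the output $\tilde x$ of any $B$-bit protocol satisfies*
$$
\mathbb P(\tilde x\in G_1\cap G_2)\le(BM+1)\sqrt q+2^B(4q^{1/4})^K.
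$$

**Proof.** Fix the protocol's randomness and pad it to exactly $B$ bits. We insert additional messages. Party $i$ keeps a public list $U_i$, initially empty, and is called *settled* if
$$
\mathbb P\big(x\in G_i\setminus E_i(U_i)\mid\text{board}\big)\le\sqrt q\qquad\text{for all }x\in\mathcal U.
$$
Both parties are initially settled. After writing an original bit, the writer $i$ repeats the following until settled. It takes the first $x$ violating the inequality, announces whether $x\in G_i\setminus E_i(U_i)$, and appends $x$ to $U_i$ if the answer is yes. The whole process aborts at the $K$th yes.

The questions and the lists are determined by the board. Each loop ends, since a rejected $x$ has conditional probability zero until the list changes. Each board corresponds to a product set of inputs. Hence the inputs remain conditionally independent, and a message does not change the conditional law of the other party's input. In particular, both parties are settled at the end of every completed loop.

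We first bound the probability of aborting. An aborted board is specified by its original bits, padded to length $B$, and the numbers $n_1,\dots,n_K$ of no answers in the runs preceding each yes. Its probability is at most $(1-\sqrt q)^{\sum n_l}$ by the chain rule. It is also at most $q^K$, since the board specifies two fresh lists of total length $K$ and the inputs are independent. Taking the geometric mean of these bounds with weights $1/4$ and $3/4$,
$$
\mathbb P(\text{abort})\le2^Bq^{3K/4}\Big(\sum_{j\ge0}(1-\sqrt q)^{j/4}\Big)^K\le2^B(4q^{1/4})^K.
$$

Now consider runs that do not abort, and let $E_i^t$ be the exposed set after the $t$th loop. The output depends only on $X_1$ and the board, so the event $\tilde x\in G_2\setminus E_2^B$ has probability at most $\sqrt q$.

In any other successful run, there is a first $t\geq1$ with $\tilde x\in E_1^t\cup E_2^t$. If $i$ wrote the $t$th original bit, then $E_{3-i}^t=E_{3-i}^{t-1}$. Consequently $E_i^t$ meets $G_{3-i}\setminus E_{3-i}^t$. Given the board at time $t$, these two sets are independent, the first has at most $M$ elements, and party $3-i$ is settled. They meet with probability at most $M\sqrt q$. Summing over $t\le B$ finishes the proof. ∎

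Next we construct a code with few words correlated with any low-dimensional subspace. The construction is in the style of the expander codes of Alon et al. (1992).

**Lemma A.2.** *For every integer $\kappa\ge12$ and every $\mu>0$, there is an integer $\ell$ such that the following holds for all large $d$, with $D=\kappa d$. There are permutations $\pi_1,\dots,\pi_\ell$ of $[d]$ and maps $\Phi_v:\{\pm1\}^\ell\to\{\pm1\}^\kappa$ for which the unit vectors*
$$
s(x)=D^{-1/2}\big(\Phi_v(x_{[v]})\big)_{v\in[d]},\qquad x_{[v]}=(x_{\pi_1(v)},\dots,x_{\pi_\ell(v)}),\quad x\in\{\pm1\}^d,
$$
*have two properties:*

*(a) $\langle s(x),s(x')\rangle\geq-1/2$ for all $x,x'$;*

*(b) for every subspace $V$, at most $5^{\dim V}e^{\mu d}$ messages $x$ satisfy $\|\Pi_Vs(x)\|\ge6/\sqrt\kappa$.*

**Proof.** Choose $0<\beta\le\kappa^{-3}$ so that Hamming balls of radius $\beta d$ have at most $e^{\mu d/2}$ points, and let $\ell=\lceil2/\beta^2\rceil$. For sets $I,I'\subseteq[d]$ of size at least $\beta d$, a uniform permutation satisfies $\pi(I)\cap I'=\emptyset$ with probability at most $e^{-\beta^2d}$. Since $4^de^{-2d}<1$, we can fix $\ell$ permutations so that no pair $I,I'$ has this property for all of them. Messages at distance greater than $\beta d$ then satisfy $x_{[v]}=x'_{[v]}$ for fewer than $\beta d$ indices $v$.

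Draw all entries of the maps $\Phi_v$ as independent uniform signs. Blocks with $x_{[v]}=x'_{[v]}$ contribute positively to $\langle s(x),s(x')\rangle$, and the others contribute independent signs divided by $D$. By Hoeffding's inequality, (a) fails with probability at most $4^de^{-D/8}=o(1)$.

Consider $\kappa$ messages $x^1,\dots,x^\kappa$ at pairwise distances greater than $\beta d$. The blocks $v$ in which two of the patterns $x^l_{[v]}$ agree contribute at most $(\kappa^2\beta d)\kappa^3/D\le\kappa$ to $\|\sum_ls(x^l)\|^2$. The remaining coordinates of the sum are independent copies of $S/\sqrt D$, where $S$ is a sum of $\kappa$ independent signs. As $\mathbb Ee^{S^2/(4\kappa)}\le\sqrt2$, they contribute at least $8\kappa$ with probability at most $2^{D/2}e^{-2D}$. There are at most $2^D$ tuples, and $2^{3/2}<e^2$. We can therefore fix maps satisfying (a) for which all such tuples have
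$$
\Big\|\sum_ls(x^l)\Big\|<3\sqrt\kappa .
$$

For a unit vector $e$, at most $e^{\mu d}$ messages now satisfy $\langle s(x),e\rangle\geq3/\sqrt\kappa$. Otherwise a greedy choice would give $\kappa$ of them at pairwise distances greater than $\beta d$, contradicting the display. Applying this to a $1/2$-net of the unit sphere of $V$, of size at most $5^{\dim V}$, proves (b). ∎

The third lemma shows that a random quadratic form is hard to maximize over this code.

**Lemma A.3.** *For every $b\in\mathbb R$ there are $a\in(0,1]$, $\kappa$ and $\mu$ for which the code of Lemma A.2 has the following property. Let independent inputs $X_1,X_2$ determine $D\times D$ GOE matrices $W_1,W_2$, respectively. Let $h\sim N(0,I_D)$ be independent of $(W_1,W_2)$, though possibly not of the inputs. For $\gamma_1,\gamma_2>0$ with $\gamma_i^2\in[2/3,4/3]$, put*
$$
H(x)=b\langle h,s(x)\rangle+\sum_{i=1}^2\gamma_i\,s(x)^\top W_is(x).
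$$
*Then, uniformly over protocols with at most $a^4d^2/1000$ bits,*
$$
\mathbb P\big(H(\tilde x)\geq\max H-a\sqrt d\big)\to0\qquad(d\to\infty).
$$

**Proof.** We first show that near-maximizers are good for both parties. Let $H_i=H-\gamma_is^\top W_is$. For codewords $s,s'$, property (a) gives
$$
\operatorname{Var}(s^\top W_is-s'^\top W_is')=2(1-\langle s,s'\rangle^2)\geq\|s-s'\|^2/2 .
$$
Thus the increment variances of $H$ are at least $1+(3b^2+2)^{-1}$ times those of $H_i$. By Lemma B.1(b),
$$
\mathbb E\max H\ge\sqrt{1+(3b^2+2)^{-1}}\ \mathbb E\max H_i .
$$
If $\kappa\geq144$ and $\mu\le0.1$, property (b) and a greedy choice give at least $2^d/(5e^{\mu d})\geq e^{d/2}$ codewords at pairwise distances at least 1. Lemma B.1(c) then yields $\mathbb E\max H_i\geq c_0\sqrt d$ for an absolute constant $c_0>0$. Hence
$$
\mathbb E\max H-\mathbb E\max H_i\geq5a\sqrt d
$$
for some $a\in(0,1]$ that depends only on $b$. We now fix $\mu=a^2/16$ and $\kappa=\lceil(216/a)^2\rceil$.

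By Lemma B.1(a) and (d), with probability tending to one, both parties have $\|W_i\|\le2\sqrt D$ and $\max H-\max H_i\geq4a\sqrt d$. Define
$$
G_i=\{x:s(x)^\top W_is(x)\geq2a\sqrt d\}
$$
when $\|W_i\|\le2\sqrt D$, and $G_i=\emptyset$ otherwise. On the preceding event, $H(x)\geq\max H-a\sqrt d$ implies $H(x)-H_i(x)\geq3a\sqrt d$ for both $i$, and so $x\in G_1\cap G_2$.

We next verify the conditions of Lemma A.1. For a sequence $U$, let $V$ be the span of its codewords and set
$$
E_i(U)=\{x:\|\Pi_{V+W_iV}\,s(x)\|\geq6/\sqrt\kappa\}.
$$
With $K=\lfloor a^2d/64\rfloor$, property (b) allows $M=25^Ke^{\mu d}\le e^{a^2d/8}$.

Let $x\in G_i\setminus E_i(U)$, $s=s(x)$ and $v=\Pi_Vs$. Both $v$ and $W_iv$ belong to $V+W_iV$. Hence $|\langle s,W_iv\rangle|$ and $|\langle v,W_iv\rangle|$ are at most $36\|W_i\|/\kappa$, and
$$
(s-v)^\top W_i(s-v)\geq2a\sqrt d-216\sqrt{d/\kappa}\geq a\sqrt d .
$$
Since $\|s-v\|\le1$, the codewords of a fresh sequence are linearly independent, and their Gram–Schmidt unit vectors satisfy $e_l^\top W_ie_l\geq a\sqrt d$. For a fixed sequence, these vectors are deterministic and orthonormal. The variables $e_l^\top W_ie_l$ are therefore i.i.d. $N(0,1)$, and we may take $q=e^{-a^2d/2}$.

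Lemma A.1 now bounds $\mathbb P(\tilde x\in G_1\cap G_2)$ by
$$
(B+1)e^{-a^2d/8}+\exp\big(B\log2-a^4d^2/512+O(d)\big),
$$
which tends to zero. ∎

The fourth lemma represents the code by a quadratic polynomial with bounded Hessian.

**Lemma A.4.** *Fix $\kappa,\ell$ as above and a positive even integer $r$. For large $p$, let $d=\lfloor p/(r\kappa+2^\ell+1)\rfloor$. There are a map $\xi:\{\pm1\}^d\to\{\pm1\}^p$, a quadratic polynomial $\Psi$ on $\mathbb R^p$, and $C=C(\kappa,\ell,r)$ such that:*

*(a) the first $rD$ coordinates of $\xi(x)$ are $r/2$ copies of $\sqrt D\,s(x)$ followed by $r/2$ copies of its negative;*

*(b) $\|\nabla^2\Psi\|\le C$, $\|\nabla\Psi(0)\|\le C\sqrt p$, and $\Psi(\xi)\geq-\|\xi\|^2$ on $\mathbb R^p$;*

*(c) $\Psi(\xi(x))=0$ for all $x$, and $\min_x\|\xi-\xi(x)\|^2\le C\Psi(\xi)$ on $[-1,1]^p$.*

**Proof.** Use the remaining coordinates for the message $x$, for one selector $\xi_{v,\tau}$ per pair $(v,\tau)\in[d]\times\{\pm1\}^\ell$, and for padding. Put $\chi_{v,\tau}=(1+\xi_{v,\tau})/2$. For each $v$, impose the linear equations
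$$
\sum_\tau\chi_{v,\tau}=1,\qquad\sum_\tau\chi_{v,\tau}\,\tau=x_{[v]}.
$$
Require the $v$th block of each of the $r$ copies to equal $\pm\sum_\tau\chi_{v,\tau}\Phi_v(\tau)$, with the sign prescribed in (a). Require the padding coordinates to equal 1.

Write this system as $A\xi=y$. Each message $x$ extends uniquely to a solution in $\{\pm1\}^p$, which we call $\xi(x)$. Set
$$
\Psi(\xi)=p-\|\xi\|^2+\|A\xi-y\|^2 .
$$
The entries of $A$ and $y$ are bounded. Each row of $A$ has boundedly many nonzero entries, and so does each column, because the $\pi_l$ are permutations. This proves (b).

Given $\xi\in[-1,1]^p$, let $\xi'$ be a nearest sign vector. Then $\|\xi-\xi'\|^2\le p-\|\xi\|^2$, and hence $\|A\xi'-y\|^2\le C\Psi(\xi)$. The residuals at $\xi'$ are integers, so at most $C\Psi(\xi)$ equations fail. Let $x$ be the message stored in $\xi'$. Whenever all equations for $v$ hold, its selectors and blocks agree with those of $\xi(x)$. Thus $\|\xi'-\xi(x)\|^2$ is at most a constant times the number of failed equations, which proves (c). ∎

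We now prove the theorem in three steps.

**Step 1: the instance.** Rescaling the parameter and the data, and replacing $P$ by $P/\rho$, reduces the claim to $\lambda=\rho=1$. Let $\varphi(t)$ be $(t-z)^2/2+P(t)$ minus its minimum. Its zero set $\mathcal A$ is compact, with extreme points $u\pm w$ for some $w>0$. Take $a,\kappa,\ell$ from Lemmas A.2 and A.3 with $b=2(u-z)/w$.

We will choose a large even $r$, a small $\varepsilon\in(0,1)$ and a large $\Lambda$, in that order. The symbol $C_0$ denotes varying constants that depend only on $P$, and not on these three choices. Asymptotic notation refers to $\min\{p,N/p\}\to\infty$ with $r,\varepsilon,\Lambda$ fixed. It is uniform in $m$, in $\sigma\le\varepsilon\sqrt p$ and in the protocol.

Put
$$
\eta=\sqrt{p/N},\qquad\theta(x)=u\mathbf 1+w\xi(x),\qquad\psi(\theta)=\Psi\big((\theta-u\mathbf 1)/w\big).
$$
Define $\Sigma$ and $\theta^*$ by completing the square:
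$$
\tfrac12(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)=\tfrac12\|\theta-z\mathbf 1\|^2+\Lambda\eta\,\psi(\theta)+\text{const}.
$$
Lemma A.4(b) gives $\|\Sigma-I\|=O(\eta)$ and $\|\theta^*-z\mathbf 1\|=O(\eta\sqrt p)$, as required. With $\hat\Sigma=\nabla^2f$, we have
$$
L(\theta)=\text{const}+\sum_j\varphi(\theta_j)+\Lambda\eta\,\psi(\theta)+R(\theta),
$$
where
$$
R(\theta)=\tfrac12(\theta-\theta^*)^\top(\hat\Sigma-\Sigma)(\theta-\theta^*)+\langle\nabla f(\theta^*),\theta-\theta^*\rangle .
$$
Given the design, $\nabla f(\theta^*)\sim N(0,\sigma^2\hat\Sigma/N)$. Together with Lemma B.1(a), this shows that
$$
\|\hat\Sigma-\Sigma\|\le5\eta,\qquad\|\nabla f(\theta^*)\|\le2\varepsilon\eta\sqrt p
$$
with probability $1-o(1)$. We work on this event.

**Step 2: rounding to a codeword.** Let $\tilde x$ minimize $\|\tilde\theta-\theta(x)\|$. Machine 1 can compute it without communication. Suppose that
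$$
\|\tilde\theta-\theta\|\le\varepsilon\sqrt p\quad\text{for some }\theta\in\mathcal S(\varepsilon\eta p). \tag{A.2}
$$
Since $P$ is bounded and $\hat\Sigma\succeq I/2$, comparison with $\theta^*$ gives $\|\theta\|\le C_0\sqrt p$. Enlarge this ball so that it contains $[u-w,u+w]^p$. On the ball, $|R|\le C_0\eta p$ and $\psi\geq-C_0p$. The functions $R$ and $\psi$ have Lipschitz constants $C_0\eta\sqrt p$ and $O(\sqrt p)$ there, respectively.

Comparing $L(\theta)$ with the values $L(\theta(x))$ gives
$$
\sum_j\varphi(\theta_j)+\Lambda\eta\,\psi(\theta)+R(\theta)\le\min_xR(\theta(x))+\varepsilon\eta p. \tag{A.3}
$$
It follows that $\sum_j\varphi(\theta_j)=o(p)$ and $\psi(\theta)\le C_0p/\Lambda$.

By lower semicontinuity and quadratic growth at infinity, each $\varepsilon'>0$ admits a constant $C_{\varepsilon'}$ with $\operatorname{dist}(t,\mathcal A)^2\le\varepsilon'+C_{\varepsilon'}\varphi(t)$ for all $t$. A nearest point $\theta'\in\mathcal A^p$ therefore satisfies $\|\theta-\theta'\|=o(\sqrt p)$ and $\psi(\theta')=\psi(\theta)+o(p)$.

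Lemma A.4(c), applied at $\theta'$, has two consequences. First, for large $\Lambda$, some $\theta(x)$ is within $\varepsilon\sqrt p$ of $\theta$, so $\|\theta(\tilde x)-\theta\|\le3\varepsilon\sqrt p$. Second, $\psi(\theta)\geq-o(p)$, so (A.3) gives $R(\theta)\le\min_xR(\theta(x))+2\varepsilon\eta p$. Combining these,
$$
R(\theta(\tilde x))\le\min_xR(\theta(x))+C_0\varepsilon\eta p. \tag{A.4}
$$

**Step 3: reduction to Lemma A.3.** Group the machines into two parties with sample sizes $N_i\in[N/3,2N/3]$, placing machine 1 in the first. Set $\gamma_i=\sqrt{2N_i/N}$, so that $\gamma_1^2+\gamma_2^2=2$.

Apply Lemma B.2 to each party's whitened design, counting the auxiliary randomness as part of its input. This gives independent $p\times p$ GOE matrices $Q_1,Q_2$. With $Q=\gamma_1Q_1+\gamma_2Q_2$, and because $\|\Sigma-I\|=O(\eta)$, we have
$$
\|\hat\Sigma-\Sigma+Q/\sqrt N\|=o(\eta)
$$
with probability $1-o(1)$. Writing $v(x)=\theta(x)-z\mathbf 1$, we obtain
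$$
\Big|R(\theta(x))+\frac{v(x)^\top Qv(x)}{2\sqrt N}\Big|\le C_0\varepsilon\eta p\qquad\text{for all }x. \tag{A.5}
$$

Define the isometry $T:\mathbb R^D\to\mathbb R^p$ by $Ts=r^{-1/2}(s,\dots,s,-s,\dots,-s,0)$. Its range is orthogonal to $e=\mathbf 1/\sqrt p$. Put
$$
v_0(x)=\sqrt p\,\big[(u-z)e+wTs(x)\big].
$$
For large $d$ we have $p-rD\le(2^\ell+2)d$, and so
$$
\|v(x)-v_0(x)\|^2\le2w^2(p-rD)\le C_0d .
$$
Both vectors lie in the span of $e$, the range of $T$ and the last $p-rD$ coordinate vectors. This fixed space has dimension at most $C_0d$. The compression of $Q$ to it has norm at most $C_0\sqrt d$ with probability $1-o(1)$. Since $d\le p/r$,
$$
|v(x)^\top Qv(x)-v_0(x)^\top Qv_0(x)|\le C_0d\sqrt p\le C_0p\sqrt{d/r}. \tag{A.6}
$$

By orthogonal invariance, $W_i=T^\top Q_iT$ are GOE matrices, and $h=T^\top Qe\sim N(0,I_D)$ is independent of them. With $H$ as in Lemma A.3,
$$
v_0(x)^\top Qv_0(x)=p(u-z)^2e^\top Qe+pw^2H(x).
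$$
Now (A.4)–(A.6) imply
$$
\max H-H(\tilde x)\le C_0\sqrt{d/r}+C_0\varepsilon\sqrt p .
$$
Choose $r$ so that the first term is at most $a\sqrt d/2$. Since $p\le2(r\kappa+2^\ell+1)d$, we can then choose $\varepsilon$ so that the second term is too. Finally, choose $\Lambda$ as required in Step 2.

By Lemma A.3, event (A.2) has probability $o(1)$ for protocols with at most $a^4d^2/1000$ bits. As $d\asymp p$, the theorem follows by taking $c$ small and $C_2$ large. ∎

### A.4 Proof of Corollary 4.2

Choose $\rho\le1/2$ satisfying Assumption 2.1, and take the instance of Theorem 4.1. Let $\bar P=\max P$, which is the value of $P$ at all large arguments. Put $J=\operatorname{diag}(\sqrt{1-\Sigma_{jj}})$ and $\beta^*=C'\lambda\sqrt p\,\mathbf 1$.

Each machine draws independent vectors $v_i\sim N(0,I_p)$. It forms covariates $(x_i+Jv_i,\,v_i)$ and responses $y_i+v_i^\top(J\theta^*+\beta^*)$. This is a Gaussian linear model with parameter $(\theta^*,\beta^*)$, unit variances and eigenvalues in $[c,C]$. In matrix notation, its loss is
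$$
\frac1{2N}\big\|y-X\theta-V[\beta-\beta^*+J(\theta-\theta^*)]\big\|^2 .
$$
Let $L'$ be the penalized objective. Choosing $\beta$ to cancel the bracket shows that $\min L'\le L^*+\bar P\lambda^2p$.

The vectors $y-X\theta$ lie in a space of dimension at most $p+1$ that is independent of $V$. By Lemma B.1(a), with probability $1-o(1)$, projection onto the range of $V$ has norm $O(\eta)$ on that space. The new loss is then at least $(1-C\eta^2)f(\theta)$ for all $(\theta,\beta)$.

Suppose that $L'(\theta,\beta)\le\min L'+c'\eta\lambda^2p$. As in Step 2, $(\theta,\beta)$ lies within $C\lambda\sqrt p$ of $(\theta^*,\beta^*)$, where $C$ does not depend on $C'$. Thus $f(\theta)\le C\lambda^2p$ with high probability, and for large $C'$ the penalty on $\beta$ equals $\bar P\lambda^2p$. Hence
$$
L(\theta)\le L^*+(c'+C\eta)\eta\lambda^2p .
$$
For small $c'$ and $\eta$, an output close to $(\theta,\beta)$ yields event (A.2) in its first $p$ coordinates, after rescaling. That event has probability $o(1)$. ∎

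## B Technical lemmas

The following facts are standard; see Davidson and Szarek (2001) and Vershynin (2018).

**Lemma B.1.**

*(a) For $n\geq p$, the singular values of an $n\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. With the same probability, a $p\times p$ GOE matrix has norm at most $\sqrt{2p}+t$.*

*Let $H,H'$ be centered Gaussian processes on a finite set.*

*(b) (Sudakov–Fernique) If every increment of $H$ has variance at least that of the corresponding increment of $H'$, then $\mathbb E\max H\geq\mathbb E\max H'$.*

*(c) (Sudakov) If $J$ indices have pairwise increment variances at least $\nu^2$, then $\mathbb E\max H\geq c_0\nu\sqrt{\log J}$ for an absolute constant $c_0>0$.*

*(d) If all variances of $H$ are at most $\nu^2$, then $\mathbb P(|\max H-\mathbb E\max H|>t)\le2e^{-t^2/(2\nu^2)}$.*

**Lemma B.2.** *Let $Z$ be an $n\times p$ standard Gaussian matrix. From $Z$ and independent randomness, one can construct a GOE matrix $Q$ such that, as $\min\{p,n/p\}\to\infty$,*
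$$
p^{-1/2}\Big\|\frac{Z^\top Z-nI}{\sqrt{2n}}+Q\Big\|\to0\quad\text{in probability}.
$$

**Proof.** Let $Y=-(Z^\top Z-nI)/\sqrt{2n}$, and let $Q'$ be an independent GOE matrix. The spectral distribution of $Y/\sqrt p$ converges to the semicircle law on $[-\sqrt2,\sqrt2]$ (Bai and Yin, 1988). So does that of $Q'/\sqrt p$, by Wigner's theorem. Both norms are at most $\sqrt2+o(1)$ in probability, by Lemma B.1(a).

The semicircle quantile function is continuous on $[0,1]$. The ordered eigenvalues of $Y$ and $Q'$ therefore differ uniformly by $o(\sqrt p)$ in probability. Define $Q$ using the eigenvectors of $Y$ and the ordered eigenvalues of $Q'$. By orthogonal invariance, these eigenvectors may be taken Haar distributed, so $Q$ is a GOE matrix. ∎

## References

Alistarh, D. and Korhonen, J. H. (2020). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

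Alon, N., Bruck, J., Naor, J., Naor, M. and Roth, R. (1992). Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inform. Theory* 38.

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *Ann. Probab.* 16.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y. and Yin, H. (2017). Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*.

Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

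Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.

Fan, J., Guo, Y. and Wang, K. (2019). Communication-efficient accurate statistical estimation. arXiv:1906.04870, version of August 2021.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42.

Göös, M., Gur, T., Jain, S. and Li, J. (2025). Quantum communication advantage in TFNP. arXiv:2411.03296.

Göös, M., Pitassi, T. and Watson, T. (2020). Query-to-communication lifting for BPP. *SIAM J. Comput.* 49.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.

Marsden, A., Sharan, V., Sidford, A. and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.

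Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Vempala, S., Wang, R. and Woodruff, D. P. (2020). The communication complexity of optimization. *SODA*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, G. and Zhang, J. (2024). Communication lower bounds for collision problems via density increment arguments. *STOC*.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.
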